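# Clustering multi-way data: a sharp threshold for sparse submodule clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when Sparse Submodule Clustering (SSmC) represents each data point using only its own cluster. The main theorem of Kernfeld, Aeron and Kilmer requires disjoint submodules. For unit-norm data it also forces the cosines of their principal angles below $\sqrt{2/(dD)}$, where $d$ is the submodule dimension and $D$ is the tube length. We first derive the same conclusion from a weaker deterministic condition.

We then find the exact threshold when $n$ points are drawn at random from each submodule. For tubes of polylogarithmic length, SSmC succeeds at every affinity a fixed margin below $1-d/n$, and this constant cannot be raised. The submodules may intersect. When $d$ is at least logarithmic, logarithmic tube length suffices, and this order is optimal. For a bounded number of submodules in any arrangement, we give matching conditions for success and failure. If SSmC succeeds and $n/d$ is bounded, its graph is complete on each cluster, so the clustering is exact. We also disprove an inradius conjecture of Aeron and Kernfeld.

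## 1 Introduction

Many clustering methods for high-dimensional data write each point as a combination of the others and read a graph off the coefficients. Sparse Subspace Clustering (SSC) [5] does this with an $\ell_1$ objective. Such a method is correct when the graph has no edges between clusters and is connected within each cluster.

For matrix-valued data, Kernfeld, Aeron and Kilmer [6] introduced SSmC, in which the coefficients are tubes acting by circular convolution and subspaces become free submodules. Their main theorem rules out edges between clusters when the submodules are disjoint and nearly orthogonal.

The strongest later guarantee we know of is due to Aeron and Kernfeld [1], who adapted the geometric analysis of Soltanolkotabi and Candès [12]. It allows intersections, but it involves an inradius whose size was left as a conjecture. We will see that, for long tubes, it requires the affinity to be $O(1/\log n)$. Neither paper gives a converse or proves that the clusters are connected.

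**Our contributions:** First, Theorem 1 gives a deterministic condition that contains the main theorem of [6]. Our main result is Theorem 2. In the random model of [1], it raises the admissible affinity to $1-d/n$, gives a matching failure condition, and proves exact clustering. Theorem 3 shows that both the constant and the logarithmic tube length are optimal. Theorem 4 finds the order of the inradius and refutes the conjecture of [1]. The central step is an asymptotic formula for the dual solution, which depends on showing that no single frequency dominates it. The results are stated in Section 4.2, evaluated on an example in Section 5, and proved in the Appendix.

## 2 Background and Preliminaries

### 2.1 Sparse subspace clustering and joint sparsity

We take dual certificates and their rotation invariance from [12], where the admissible affinity for SSC decays logarithmically with the number of points. The SSC graph can be disconnected inside a cluster [10], and [14] repairs this by post-processing.

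In the Fourier domain, SSmC is a joint-sparsity problem with one channel per frequency. It is known that many channels can remove logarithmic factors from recovery conditions [4, 9, 13]. Those results concern a planted sparse vector. Here there is none, and the optimal representation can use a whole cluster.

Enclosing an unknown dual solution in a cap, as in Theorem 1, is an idea from safe screening [15]. See [11] for screening in optimal design.

### 2.2 The t-product

Let $\mathbb K_D$ be the ring of real tubes of length $D$ under circular convolution $*$, and let $\mathbb K_D^H$ be the module of oriented $H\times D$ matrices [6, 7]. We write $\|\cdot\|$ for the Frobenius norm of tubes and oriented matrices, and for the spectral norm of linear maps.

The unnormalized Fourier transform along tubes sends $y$ to slices $\hat y_k\in\mathbb C^H$, $k\in\mathbb Z_D$, with $\hat y_{-k}=\overline{\hat y_k}$. Put $\mathbb F_k=\mathbb R$ if $k=-k$, and $\mathbb F_k=\mathbb C$ otherwise. Every family indexed by frequency below is conjugate symmetric, and independence refers to $0\le k\le D/2$.

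Let $B_y=\mathtt{bcirc}(y)$ be the map $\mathbf c\mapsto y*\mathbf c$. Then
$$\langle x,y\rangle=\frac1D\sum_k\hat x_k^*\hat y_k,\qquad \|B_y^\top x\|^2=\frac1D\sum_k|\hat y_k^*\hat x_k|^2,\qquad \|y\|_{\rm op}:=\|B_y\|=\max_k\|\hat y_k\|.$$

#### 2.2.1 Linear algebra with the t-product: maps and projections

A *module map* $T$ is a linear map that commutes with multiplication by tubes. It acts on slice $k$ by a matrix $\hat T_k$. We have $B_{Ty}=TB_y$, $\operatorname{tr}T=\sum_k\operatorname{tr}\hat T_k$ and $\operatorname{tr}(B_yB_y^\top)=D\|y\|^2$. A free submodule $S$ of dimension $d$ consists of one $d$-dimensional subspace at each frequency, so it is isometric to $\mathbb K_D^d$.

**Definition 1.** A *projection onto* $S$ is a module map $\Pi:\mathbb K_D^H\to S$ that fixes $S$ pointwise. It need not be orthogonal.

Let $\Sigma\succeq0$ be a module map, written in blocks with respect to $S\oplus S^\perp$. Its shorted operator [2], $\Sigma_S=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^+\Sigma_{21}$, is a module map satisfying
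$$\langle\lambda,\Sigma_S\lambda\rangle=\min_{\nu\perp S}\langle\lambda+\nu,\Sigma(\lambda+\nu)\rangle\qquad(\lambda\in S).\tag{1}$$
Since $\Pi^\top\lambda-\lambda\perp S$, we get $\Sigma_S\preceq\Pi\Sigma\Pi^\top$ for every projection. Equality holds for $\Pi=[I,\,-\Sigma_{12}\Sigma_{22}^+]$, and hence for every minimizer of $\operatorname{tr}(\Pi\Sigma\Pi^\top)$.

## 3 Generative model: Union of Submodules

Let $S_1,\dots,S_L$, $L\ge2$, be free submodules with dimensions $d_\ell$ and orthogonal projections $P_\ell$. Cluster $\ell$ consists of $N_\ell$ points of $S_\ell$, and $N=\sum_\ell N_\ell$. Once a cluster is fixed, the points of the other clusters are called *foreign*.

In the *semi-random model* [1], the submodules are fixed and arbitrary. The points are independent and uniform on their unit spheres.

**Definition 2.** For cluster $i$, set
$$\kappa_i=1-\frac{d_i}{N_i},\qquad \alpha_i=\max_{\ell\ne i}\sqrt{\frac{\operatorname{tr}(P_iP_\ell)}{d_\ell D}},\qquad \tau_i=\min_{\Pi\text{ onto }S_i}\ \max_{z\text{ foreign}}\|\Pi z\|.$$

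For equal dimensions, the *affinity* $\alpha_i$ is the largest root mean square cosine of the principal angles between $S_i$ and another submodule. The *projection radius* $\tau_i$ is the value of a convex program in the foreign data. It is at most one for unit-norm data, and it is zero for independent submodules.

### 3.1 Gaussian form of the model

A uniform point of the unit sphere of $\mathbb K_D^d$ can be written $y=a/\|a\|$, where $a$ has independent $N(0,1/(dD))$ entries. The vectors $\sqrt d\,\hat a_k$ are then independent standard Gaussians in $\mathbb F_k^d$.

We use four standard facts. The first three hold over both $\mathbb R$ and $\mathbb C$, and $t\ge1$ throughout.

**(F1)** Let $\chi_m$ be the squared norm of a standard Gaussian vector of dimension $m$. Then $|\sqrt{\chi_m}-\sqrt m|\le C\sqrt t$ with probability at least $1-2e^{-t}$.

**(F2)** Let $A$ be a $d\times n$ standard Gaussian matrix with $n\ge(1+\beta)d$. The spectrum of $AA^*$ lies in $[c_\beta n,Cn]$ with probability at least $1-2e^{-c_\beta n}$. The lower bound follows from a net and the estimate $\mathbb P(\|A^*u\|\le\eta\sqrt n)\le(C\eta)^{n\dim_{\mathbb R}\mathbb F}$ for unit $u$.

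**(F3)** Let $\theta_k$ be independent and uniform on the unit spheres of $\mathbb F_k^m$, and let $T_k$ be fixed matrices. With probability at least $1-2e^{-t}$,
$$\Big|\Big(\frac1D\sum_k\|T_k\theta_k\|^2\Big)^{1/2}-\Big(\frac1{Dm}\sum_k\|T_k\|_F^2\Big)^{1/2}\Big|\le C\sqrt{\frac t{Dm}}\max_k\|T_k\|.$$
This is concentration on a product of spheres [8, Ch. 5], applied to a function with Lipschitz constant $\sqrt{2/D}\max_k\|T_k\|$. The *one-sphere form* is $\big|\|T\theta\|-\|T\|_F/\sqrt m\big|\le C\sqrt{t/m}\,\|T\|$.

**(F4)** Let $2m<n<me^{m/2}$. With probability at least $1-e^{-m}$, the symmetric convex hull of $n$ independent uniform unit vectors of $\mathbb R^m$ contains the centered ball of radius $c\sqrt{\log(n/m)/m}$. This is due to Alonso-Gutiérrez; see [12, Lemma 7.4].

## 4 Sparse Submodule Clustering

### 4.1 The Algorithm

We study the same noiseless program as the theorems of [1, 6]. For each data point $x$, SSmC solves
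$$\min\sum_{y\ne x}\|\mathbf c_y\|\quad\text{subject to}\quad x=\sum_{y\ne x}y*\mathbf c_y.\tag{2}$$
A solution *uses* $y$ if $\mathbf c_y\ne0$. Two points are joined when either uses the other, and spectral clustering is applied to the resulting weighted graph.

**Definition 3.** The point $x$ is *preserved* if no minimizer of (2) uses a foreign point. It is *contaminated* if every minimizer uses one.

Let $y_1,\dots,y_n$ be the other points in the cluster of $x\neq0$, and assume that they generate its submodule $S$. Let $\mathcal N(x)$ be the value of (2) restricted to these points. By duality,
$$\mathcal N(x)=\max\{\langle x,\lambda\rangle:\ \lambda\in S,\ \|B_{y_j}^\top\lambda\|\le1\text{ for all }j\}.$$
A maximizer is called a *dual point*.

### 4.2 Performance Guarantees

The first two statements are deterministic and allow arbitrary foreign points. With $\Pi$ orthogonal, part (a) of the following lemma is the certificate of [1, 12].

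**Lemma 1.**

(a) If a dual point $\lambda$ and a projection $\Pi$ onto $S$ satisfy $\|B_{\Pi z}^\top\lambda\|<1$ for all foreign $z$, then $x$ is preserved.

(b) If $x$ is not contaminated, there are a dual point $\lambda$ and a vector $\nu\perp S$ with $\|B_z^\top(\lambda+\nu)\|\le1$ for all foreign $z$.

For a probability vector $p$ such that $G$ below is invertible on $S$, define
$$G=\sum_jp_jB_{y_j}B_{y_j}^\top,\qquad g=\frac{G^{-1}x}{\langle x,G^{-1}x\rangle^{1/2}},\qquad \phi=\frac1{\max_j\|B_{y_j}^\top g\|}.\tag{3}$$
Thus $g$ comes from weighted least squares. Since $\langle g,Gg\rangle=1$, we have $\phi\le1$.

**Theorem 1.** Let $x$ belong to cluster $i$. Every dual point satisfies $\|G^{1/2}(\lambda-g)\|^2\le2(1-\phi)$. Let $\Pi$ be any projection onto $S_i$, and put $b(z)=\|G^{-1/2}\Pi z\|_{\rm op}$. Then $x$ is preserved if
$$\min\Big\{b(z),\ \|B_{\Pi z}^\top g\|+\sqrt{1-\phi^2}\,b(z)\Big\}<1\quad\text{for all foreign }z.\tag{4}$$
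In particular, $x$ is preserved if
$$\sqrt{d_i}\,\max_{z\text{ foreign}}\|P_iz\|_{\rm op}<\max_{\tilde Y}\sigma_{\min}(\mathtt{bcirc}(\tilde Y)),\tag{5}$$
where $\tilde Y$ ranges over tensors formed from $d_i$ of the $y_j$.

The main theorem of [6] has the same right side as (5). Its left side is
$$\sqrt{d_i}\,\max_{\ell\ne i}c_{i\ell}\ \sigma_{\max}(\mathtt{bcirc}(Y_{-i})).$$
Here $Y_{-i}$ holds all the foreign data, and $c_{i\ell}$ is the maximum of $\frac12\|B_u^\top v+B_v^\top u\|$ over unit $u\in S_i$ and $v\in S_\ell$. Section 7.1 shows that this left side is at least $\max\{1,\sqrt{D/2}\}$ times that of (5). Condition (4) also covers independent submodules, because $\Pi$ can then annihilate all foreign points.

We now state the main result. Put $\Lambda=\log(ND)$.

**Theorem 2.** For every $\varepsilon\in(0,1/2)$ there is a constant $K$ with the following property. Let $D_0=\Lambda$ if every $d_\ell\ge K\Lambda$, and let $D_0=\Lambda^6$ otherwise. In the semi-random model, suppose that
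$$D\ge KD_0,\qquad N_\ell\ge K\Lambda,\qquad \kappa_\ell\ge\varepsilon\qquad\text{for all }\ell.$$
Then, with probability at least $1-(ND)^{-1}$, the following hold for all $i$.

(a) If $\alpha_i\le\kappa_i-\varepsilon$, every point of cluster $i$ is preserved.

(b) If $\tau_i\le\kappa_i-\varepsilon$ and $D\ge KL^2D_0$, every point of cluster $i$ is preserved.

(c) If $\tau_i\ge\kappa_i+\varepsilon$, every point of cluster $i$ is contaminated.

(d) If $\kappa_i\le1-\varepsilon$, then for each preserved point of cluster $i$, every minimizer of (2) uses all the other points of that cluster.

Parts (b) and (c) place the transition at $\tau_i=1-d_i/N_i$, whatever the arrangement of the submodules. If every cluster satisfies the hypothesis of (d) and that of (a) or (b), the graph is a disjoint union of $L$ cliques. Its components are then exactly the clusters.

The next theorem computes $\tau_i$ for two submodules and shows that long tubes are needed.

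**Theorem 3.** In the semi-random model, let $L=2$ and $d_1=d_2=d$, and let $S_\cap=S_1\cap S_2$ be free of dimension $s$.

(a) Under the hypotheses of Theorem 2, with $K$ large enough, with probability at least $1-(ND)^{-1}$,
$$\Big|\tau_1-\sqrt{\tfrac sd\big(1-\tfrac{d-s}{N_2}\big)}\Big|\le\varepsilon.$$

(b) Fix $\sigma\in(0,1)$ and $\rho>1$. Let $s\ge\sigma d$, $N_1=\lceil\rho d\rceil$ and $N_2=d^3$. There is $c=c(\sigma,\rho)>0$ such that, if $D\le c\log d$, every point of cluster 1 is contaminated with probability tending to one as $d\to\infty$.

Suppose that $S_2\ominus S_\cap$ is orthogonal to $S_1$, so that $\alpha_1=\sqrt{s/d}$. For large $N_2/d$, part (a) makes $\tau_1$ arbitrarily close to $\alpha_1$. By Theorem 2(c), the constant $\kappa_i$ in Theorem 2(a) therefore cannot be raised. In part (b), the affinity can be any small constant and $\Lambda\asymp\log d$. So the requirement $D\ge K\Lambda$ has the optimal order.

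Finally, let $r$ be the inradius in $S$ of the body $\{\sum_jy_j*\mathbf c_j:\sum_j\|\mathbf c_j\|\le1\}$.

**Theorem 4.** Let $y_1,\dots,y_n$ be independent and uniform on the unit sphere of $\mathbb K_D^d$, with $(dD)^2\le n\le e^{dD/2}$. There are absolute constants $c,C>0$ such that, with probability tending to one as $dD\to\infty$,
$$c\sqrt{\frac{1+(\log n)/D}{d}}\le r\le C\sqrt{\frac{1+(\log n)/D}{d}}.$$
The upper bound holds for every $n\ge2$ with probability at least $1-2/n$.

In this notation, the conjecture [1, Lemma IV.3] asserts that $r\ge c\sqrt{\log(n/(dD))/d}$ for $d\ge2$. In the range of Theorem 4, this is too large by a factor of order $\min\{D,\log n\}^{1/2}$. For clusters of size $n$, the condition [1, (19)] requires $\alpha_i\log n=O(r\sqrt d)$. When $D\ge\log n$, it therefore reaches only $\alpha_i=O(1/\log n)$.

## 5 Numerical Example

Take two submodules of dimension $d$ that share $\sigma d$ dimensions, with $\rho d$ points on each. Let $d/\Lambda$ and $D/\Lambda$ tend to infinity. By Theorems 2 and 3(a), the transition occurs where $\sigma(1-(1-\sigma)/\rho)=(1-1/\rho)^2$, that is, at
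$$\sigma_*(\rho)=\frac{\rho-1}2\Big(\sqrt{1+4/\rho}-1\Big).$$

| $\rho$ | 2 | 3 | 5 | 10 | 50 |
|---|---|---|---|---|---|
| $\sigma_*(\rho)$, from the formula | 0.366 | 0.528 | 0.683 | 0.824 | 0.961 |

Below $\sigma_*$ the clustering is exact, and above it every point is contaminated. The nonzero principal angles do not affect this value. The theorem of [6] applies to no $\sigma>0$, and the condition of [1] applies to no fixed $\sigma>0$ in this limit.

## 6 Conclusions and Future work

For long tubes, SSmC has a sharp transition at projection radius $1-d_i/N_i$. We do not claim that the exponent in $\Lambda^6$ or the factor $L^2$ in Theorem 2 is optimal. Noisy data, and connectivity when $N_i/d_i$ is unbounded, are not treated here.

## 7 Appendix

### 7.1 Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* (a) Apply $\Pi$ to the constraint in (2) and pair with $\lambda$. This gives
$$\mathcal N(x)=\langle x,\lambda\rangle\le\sum_j\|\mathbf c_{y_j}\|+\sum_z\|B_{\Pi z}^\top\lambda\|\,\|\mathbf c_z\|.$$
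So any representation that uses a foreign point costs strictly more than $\mathcal N(x)$.

(b) In this case (2) has value $\mathcal N(x)$. Split an optimal solution of its dual as $\lambda+\nu$, with $\lambda\in S$ and $\nu\perp S$. Since $B_{y_j}^\top\nu=0$ and $\langle x,\nu\rangle=0$, the vector $\lambda$ is a dual point. ∎

*Proof of Theorem 1.* Averaging the dual constraints gives $\langle\lambda,G\lambda\rangle\le1$. The vector $\phi g$ is dual feasible, and $x$ is a positive multiple of $Gg$. Hence $t=\langle Gg,\lambda\rangle$ lies in $[\phi,1]$, and
$$\|G^{1/2}(\lambda-g)\|^2\le2-2\phi,\qquad\|G^{1/2}(\lambda-tg)\|^2\le1-\phi^2.$$
For $\xi\in S$ we have $\|B_{\Pi z}^\top\xi\|\le b(z)\|G^{1/2}\xi\|$. Taking $\xi=\lambda$ and $\xi=\lambda-tg$ bounds $\|B_{\Pi z}^\top\lambda\|$ by the minimum in (4). Lemma 1(a) then applies.

For (5), take $\Pi=P_i$ and let $p$ be uniform on the slices of the best $\tilde Y$. Then $G\succeq d_i^{-1}\sigma_{\min}^2(\mathtt{bcirc}(\tilde Y))I$ on $S_i$, so $b(z)<1$. ∎

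*Comparison with [6].* Choose a frequency $k$ at which $\|P_iP_\ell\|$ is attained, and let $m=|\{k,-k\}|$. Take unit vectors $u\in S_i$ and $v\in S_\ell$ supported on $\pm k$ along the principal vectors, so that $\hat u_k^*\hat v_k=(D/m)\|P_iP_\ell\|$. Then
$$c_{i\ell}\ge\sqrt{D/m}\,\|P_iP_\ell\|\ge\max\{1,\sqrt{D/2}\}\|P_iP_\ell\|.$$
For a foreign $z\in S_\ell$, the matrix $B_z$ is a column submatrix of $\mathtt{bcirc}(Y_{-i})$. Hence $\|P_iz\|_{\rm op}\le\|P_iP_\ell\|\,\sigma_{\max}(\mathtt{bcirc}(Y_{-i}))$, which proves the comparison. For unit-norm data we have $\sigma_{\min}\le1\le\sigma_{\max}$, so the condition of [6] forces $\|P_iP_\ell\|<\sqrt{2/(d_iD)}$.

### 7.2 Proof of Theorem 2

The following conventions apply here and in Lemmas 3–6. Constants $C,c>0$ depend only on $\varepsilon$. We choose $\delta$ small in terms of $\varepsilon$, and then $K$ large in terms of both. Put $\mu=1+\Lambda/\min_\ell d_\ell$.

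Each elementary estimate is used with failure probability at most $C(ND)^{-10}$, and at most $C(ND)^4$ of them are needed. The one larger union bound, in Lemma 4, is carried out explicitly. The total failure probability is thus at most $(ND)^{-1}$, and all estimates are understood to hold outside this event.

By (F1), every data point $y=a/\|a\|$ satisfies
$$\big|\|a\|-1\big|\le C\sqrt{\Lambda/D},\qquad\|y\|_{\rm op}^2\le C\mu.\tag{6}$$
If its submodule has dimension at least $K\Lambda$, then also $\frac12\le\|\hat y_k\|\le2$ for all $k$.

Fix $x$ in cluster $i$. Its dual point $\lambda$ is unique by Lemma 2, and it is independent of the foreign data. Let $Q\succeq0$ be a module map on $S_i$ that is independent of the points defining $\lambda$. Suppose that $q=(\operatorname{tr}Q/D)^{1/2}\le2$ and $\max_k\operatorname{tr}\hat Q_k\le M\mu$. Lemma 5 gives
$$\big|\|Q^{1/2}\lambda\|-q/\kappa_i\big|\le C\delta\tag{7}$$
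when $M\le C$. It gives the same bound when $M\le CL/\delta$ and $D\ge KL^2D_0$. Each part of the theorem comes from a choice of $Q$.

*(a)* For foreign $z$, take $Q=B_{P_iz}B_{P_iz}^\top$. By (6) we may take $M=C$. The one-sphere form of (F3) gives $q=\|P_iz\|\le\alpha_i+\delta$. Hence $\|B_{P_iz}^\top\lambda\|\le1-\varepsilon+C\delta<1$, and Lemma 1(a) applies.

*(b)* Repeat this argument with the projection of Lemma 6. It has $q=\|\Pi z\|\le\tau_i+C\delta$ and $M=CL/\delta$.

*(c)* By the minimax theorem, there is a probability vector $\pi$ on the foreign points with $\min_\Pi\sum_z\pi_z\|\Pi z\|^2=\tau_i^2$. Take $\Sigma=\sum_z\pi_zB_zB_z^\top$ and $Q=\Sigma_{S_i}$. Then $q=\tau_i$. Since $Q\preceq P_i\Sigma P_i$, (6) allows $M=C$. For every $\nu\perp S_i$, (1) and (7) give
$$\max_z\|B_z^\top(\lambda+\nu)\|\ge\|Q^{1/2}\lambda\|\ge1+\varepsilon-C\delta>1.$$
By Lemma 1(b), $x$ is contaminated.

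*(d)* Let $y\ne x$ lie in cluster $i$, and let $\lambda'$ be the dual point of $x$ relative to the remaining $N_i-2$ points. Apply (7) to $\lambda'$ with $Q=B_yB_y^\top$, for which $q=1$. This gives
$$\|B_y^\top\lambda'\|\ge1/\kappa_i-C\delta>1.$$
Now apply Lemma 1(b) to cluster $i$ alone, treating $y$ as the only foreign point. Since $B_y^\top\nu=0$ for $\nu\perp S_i$, every optimal representation of $x$ within its cluster uses $y$. If $x$ is preserved, these representations are exactly the minimizers of (2). ∎

### 7.3 Proof of Theorem 3

*(a)* By Lemma 6 it suffices to compute
$$\bar\tau^2=\frac1{N_2}\min_\Pi\sum_a\|\Pi a\|^2,$$
where $a$ runs over the Gaussian vectors of cluster 2. The submodule $S'=S_2\ominus S_\cap$ meets $S_1$ only at zero. So $\Pi$ is the identity on $S_\cap$, while its restriction to $S'$ can be any module map into $S_1$.

At each frequency, the minimization is therefore a least-squares regression of $s$ Gaussian rows of length $N_2$ on $d-s$ independent Gaussian rows. Summing the residuals shows that $N_2dD\,\bar\tau^2$ is a real chi-square variable with $Ds(N_2-d+s)$ degrees of freedom. The claim follows from (F1).

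*(b)* Fix $x$ in cluster 1. The estimates in this paragraph fail with probability $e^{-\Omega(d)}$, so they hold for all such $x$ at once. By Lemma 2, at least $d$ dual constraints are tight. By (F1) and (F2),
$$d\le\sum_j\|B_{y_j}^\top\lambda\|^2\le C\rho\|\lambda\|^2.$$
Let $P_\cap$ be the orthogonal projection onto $S_\cap$. Lemma 2 and the one-sphere form of (F3), used at each frequency, give $\|P_\cap\lambda\|^2\ge\sigma\|\lambda\|^2/4\ge c\sigma d/\rho$.

Suppose $x$ is not contaminated. Lemma 1(b) gives $\xi=\lambda+\nu$ with $|\langle z,\xi\rangle|\le\|B_z^\top\xi\|\le1$ for all $z$ in cluster 2. By (F4) with $m=dD$,
$$\|P_\cap\lambda\|^2=\|P_\cap\xi\|^2\le\|P_2\xi\|^2\le CdD/\log d.$$
The two bounds are incompatible when $D\le c(\sigma,\rho)\log d$. ∎

### 7.4 Proof of Theorem 4

The inradius is the minimum of the support function, so $r=\min_{\|\xi\|=1}\max_j\|B_{y_j}^\top\xi\|$.

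Fix $\xi$ with $\|\hat\xi_k\|=1$ for all $k$. Then $\|\xi\|=1$, the map $B_\xi$ is an isometry from $\mathbb R^D$, and $\|B_y^\top\xi\|=\|B_\xi^\top y\|$. The one-sphere form of (F3), with $m=dD$ and $t=2\log n$, gives
$$r\le d^{-1/2}+C\sqrt{\log n/(dD)}$$
with probability at least $1-2/n$.

For the lower bound, write $y_j=a_j/\|a_j\|$. By (F1) and (F2), every unit $\xi$ satisfies
$$\max_j\|B_{y_j}^\top\xi\|^2\ge\frac{\sum_j\|B_{a_j}^\top\xi\|^2}{\sum_j\|a_j\|^2}\ge\frac cd.$$
The body also contains every $\pm y_j$, so (F4) gives $r^2\ge c\log n/(dD)$. Averaging these two bounds completes the proof. ∎

### 7.5 Lemmas Used in Proofs of Theorems 2 and 3

In Lemmas 2–5, $S=\mathbb K_D^d$, and $x=a_0/\|a_0\|$ and $y_j=a_j/\|a_j\|$, $1\le j\le n$, are independent uniform unit vectors.

**Lemma 2.** Let $n\ge d$. Almost surely, the dual point is unique and at least $d$ dual constraints are tight. Given the norms $\|\hat\lambda_k\|$, the directions of the $\hat\lambda_k$ are independent and uniform.

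*Proof.* Almost surely, at every frequency, any $d$ of the $n+1$ slices are linearly independent. So an optimal representation has at least $d$ nonzero weights $w_j=\|\mathbf c_j\|$, and $\sum_jw_jB_{y_j}B_{y_j}^\top$ is invertible.

Complementary slackness gives $\mathbf c_j=w_jB_{y_j}^\top\lambda$. The corresponding constraints are therefore tight, and $\lambda=(\sum_jw_jB_{y_j}B_{y_j}^\top)^{-1}x$.

Finally, apply an independent Haar isometry of $\mathbb F_k^d$ to all the slices at each frequency $k$. This preserves the law of the data. By uniqueness, it applies the same isometry to $\hat\lambda_k$. ∎

In Lemmas 3–5 the hypotheses of Theorem 2 are in force, with $d=d_i$ and $n\in\{N_i-1,N_i-2\}$. Put $\kappa=1-d/n$, so that $|\kappa-\kappa_i|\le\delta$, and put $\omega=(\mu\Lambda/D)^{1/4}\le\delta$. In (3), take $p_j=\|a_j\|^2/Z$ with $Z=\sum_{j=1}^n\|a_j\|^2$.

**Lemma 3.** We have $\mathcal N(x)\le C_1\sqrt d$ for a constant $C_1\ge1$. Moreover,
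$$\|\hat g_k\|=(1\pm C\delta)\frac{\sqrt d}{\kappa}\|\hat x_k\|\quad\text{for all }k,\qquad\|\lambda-g\|\le C\omega\sqrt d.$$

*Proof.* Let $A_k=\sqrt d\,[\hat a_{1k},\dots,\hat a_{nk}]$ and $W_k=A_kA_k^*$. Then $\hat G_k=W_k/(dZ)$, and $Z=n(1\pm C\omega^2)$ by (6). By (F2), $G\succeq(c/d)I$.

For a fixed unit vector $u$, the following identities hold in distribution:
$$u^*W_k^{-1}u=\frac1{\chi_{n-d+1}},\qquad\frac{\|W_k^{-1}u\|^2}{(u^*W_k^{-1}u)^2}=1+\frac{\chi_{d-1}}{\chi_{n-d+2}}.$$
To see this, rotate $u$ to the first coordinate vector and invert $W_k$ in blocks. The first quantity is the inverse squared distance from the first row of $A_k$ to the span of the remaining rows $A'$. The second is $1+\|\beta\|^2$, where $\beta$ is the vector of regression coefficients. Given $A'$, this vector is Gaussian with covariance $(A'A'^*)^{-1}$. The first identity, applied to $A'$, then gives the second.

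Since $n\ge K\Lambda$ and $n-d\ge\varepsilon n/2$, (F1) yields
$$\hat x_k^*W_k^{-1}\hat x_k=\frac{1\pm\delta}{n-d}\|\hat x_k\|^2,\qquad\|W_k^{-1}\hat x_k\|^2=\frac{(1\pm\delta)n}{(n-d)^3}\|\hat x_k\|^2.$$
Thus $\langle x,G^{-1}x\rangle=(1\pm C\delta)d/\kappa$, and the formula for $\|\hat g_k\|$ follows. Since $\langle\lambda,G\lambda\rangle\le1$, we also get $\mathcal N(x)\le\langle x,G^{-1}x\rangle^{1/2}\le C_1\sqrt d$.

It remains to estimate $\phi$. Put $v_k=A_k^*\hat g_k/\sqrt d$, whose $j$th coordinate is slice $k$ of $B_{a_j}^\top g$. Then
$$\frac1D\sum_k\|v_k\|^2=Z\langle g,Gg\rangle=Z,\qquad\|v_k\|^2\le Cn\mu.$$
Multiplying the $A_k$ on the right by independent Haar isometries preserves their law and leaves $W_k$, $Z$ and $g$ unchanged. So, given their norms, the $v_k$ have independent uniform directions.

Apply (F3) with $m=n$ and with $T_k$ equal to $\|v_k\|$ times the $j$th coordinate functional. This gives $\|B_{a_j}^\top g\|\le\sqrt{Z/n}+C\omega^2$. By (6), $1/\phi\le1+C\omega^2$. Theorem 1 and $G\succeq(c/d)I$ now give the last claim. ∎

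Lemma 3 still allows $\lambda-g$ to be concentrated at one frequency. The next lemma excludes this, which is what permits logarithmic tube length.

**Lemma 4.** If $d\ge K\Lambda$, then $\|\lambda\|_{\rm op}\le C\sqrt d$.

*Proof.* Fix $k$, and let $x'$ be $x$ with the frequencies $\pm k$ deleted. Deleting these frequencies from the coefficients shows that $\mathcal N(x')\le\mathcal N(x)$. It also shows that optimal coefficients for $x'$ vanish at $\pm k$.

Let $(\mathbf c_j)$ be the optimal coefficients for $x'$ of least Euclidean norm, and put $w_j=\|\mathbf c_j\|$. The vector $w$ depends only on slices of the data at the other frequencies. It is therefore independent of the directions $\theta_j=\hat y_{jk}/\|\hat y_{jk}\|$. Set $m=\lfloor d/(192C_1)^2\rfloor$, so that $m\ge cd$.

*Step 1: outside its $d+m$ largest entries, $w$ has mass at least $\sqrt m/32$.*

Let $R$ be a set of $d-m$ indices. Define $\xi^R$ by projecting each $\hat x_l$ onto the orthogonal complement of $\{\hat y_{jl}:j\in R\}$ and normalizing each slice to length one. Then $B_{y_j}^\top\xi^R=0$ for $j\in R$, and
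$$\langle x',\xi^R\rangle=\frac1{\|a_0\|D\sqrt d}\sum_{l\ne\pm k}\|\gamma_l\|,$$
where the $\gamma_l$ are independent standard Gaussians in $\mathbb F_l^m$. The sum has mean at least $(D-2)\sqrt{2m/\pi}$ and Lipschitz constant $O(\sqrt D)$. It exceeds $D\sqrt m/2$ except with probability $e^{-cmD}$.

Let $J$ be disjoint from $R$, with $|J|\le m$. Given $\xi^R$, the variable $dD\sum_{j\in J}\|B_{a_j}^\top\xi^R\|^2$ is a real chi-square with $|J|D$ degrees of freedom. It is at most $4mD$ except with probability $e^{-cmD}$.

There are at most $(n+1)^d$ pairs $(R,J)$, and $mD\ge cKd\Lambda$. A union bound, (6) and Cauchy–Schwarz therefore give, for all pairs at once,
$$\langle x',\xi^R\rangle\ge\frac14\sqrt{\frac md},\qquad\sum_{j\in J}\|B_{y_j}^\top\xi^R\|\le\frac{4m}{\sqrt d}.$$

Order the $w_j$ decreasingly and let $R$ consist of the first $d-m$ indices. As in [3], split the rest into consecutive blocks of size $m$. Each weight in a block is at most the average of the $m$ weights preceding that block. Hence
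$$\frac14\sqrt{\frac md}\le\sum_{j\notin R}w_j\|B_{y_j}^\top\xi^R\|\le\frac4{\sqrt d}\sum_{j>d-2m}w_j,$$
so the last sum is at least $\sqrt m/16$.

Because $\sum_jw_j\le C_1\sqrt d$, each term of that sum is at most $2C_1/\sqrt d$. Its first $3m$ terms thus total at most $6C_1m/\sqrt d\le\sqrt m/32$. This proves Step 1.

*Step 2: the matrix $V=\sum_jw_j\hat y_{jk}\hat y_{jk}^*$ satisfies $V\succeq cd^{-1/2}I$.*

Put $t=\sqrt m/(32(d+m))$, so that $t\ge cd^{-1/2}$. We have $\sum_j\min\{w_j/t,1\}\ge d+m$. Indeed, if $w_{d+m}\ge t$, the first $d+m$ terms suffice. Otherwise the remaining terms suffice by Step 1.

It follows that $w/t$ dominates a convex combination of indicators of sets $J$ of size $d+m$. The combination can be chosen as a function of $w$.

For each fixed $J$, (F1) and (F2) give $\sum_{j\in J}\theta_j\theta_j^*\succeq cI$ except with probability $e^{-cd}$. Condition on $w$ and use Markov's inequality. Except with probability $2e^{-cd}$, the sets with this property carry at least half the weight of the combination. Since $\|\hat y_{jk}\|\ge\frac12$, we obtain $V\succeq ctI$.

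*Step 3: restoring the frequency.*

Assume $\hat\lambda_k\ne0$. Let $h$ be supported on $\pm k$, with $\hat h_k=\hat\lambda_k/\|\hat\lambda_k\|$. Put $u=\hat x_k+\hat h_k$, so that $\|u\|\le3$.

Let $\mathbf c_j'$ be the tube supported on $\pm k$ whose slice at $k$ is $w_j\hat y_{jk}^*V^{-1}u$. The tubes $\mathbf c_j+\mathbf c_j'$ represent $x+h$, and $\mathbf c_j'\perp\mathbf c_j$. Therefore
$$\mathcal N(x+h)\le\sum_{w_j>0}\Big(w_j+\frac{\|\mathbf c_j'\|^2}{2w_j}\Big)\le\mathcal N(x')+\frac{u^*V^{-1}u}D\le\mathcal N(x)+\frac{C\sqrt d}D.$$
On the other hand, $\mathcal N(x+h)\ge\langle x+h,\lambda\rangle\ge\mathcal N(x)+\|\hat\lambda_k\|/D$. Hence $\|\hat\lambda_k\|\le C\sqrt d$. ∎

**Lemma 5.** Let $Q\succeq0$ be a fixed module map on $S$ with $\max_k\operatorname{tr}\hat Q_k\le M\mu$, and put $q=(\operatorname{tr}Q/D)^{1/2}$. Then
$$\big|\|Q^{1/2}\lambda\|-q/\kappa\big|\le C\delta q+C\sqrt M\,(D_0/D)^{1/4}.$$

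*Proof.* Define the module map $F$ by $\hat F_k=(\operatorname{tr}\hat Q_k)^{1/2}I$. Then $\|F\|\le\sqrt{M\mu}$ and $\|F\|_F^2=dDq^2$. We have
$$\begin{aligned}
\|Q^{1/2}\lambda\|&=d^{-1/2}\|F\lambda\|\pm C\sqrt{M\mu\Lambda/(dD)}\,\|\lambda\|_{\rm op},\\
d^{-1/2}\|F\lambda\|&=(1\pm C\delta)\kappa^{-1}\|Fx\|\pm C\sqrt{M\mu}\,\omega,\\
\|Fx\|&=q\pm C\sqrt{M\mu\Lambda/(dD)}.
\end{aligned}$$
The first line follows from Lemma 2 and (F3) with $T_k=\|\hat\lambda_k\|\hat Q_k^{1/2}$. The second follows from Lemma 3. The third is the one-sphere form of (F3).

If every $d_\ell\ge K\Lambda$, then $\mu\le2$ and Lemma 4 applies. The additive errors total at most $C\sqrt M(\Lambda/D)^{1/4}$.

Otherwise we use $\mu\le2\Lambda$ and
$$\|\lambda\|_{\rm op}\le\|g\|_{\rm op}+\sqrt D\|\lambda-g\|\le C\sqrt d\,(\sqrt\mu+\omega\sqrt D).$$
The additive errors then total at most $C\sqrt{M\mu\Lambda}\,\omega\le C\sqrt M(\Lambda^6/D)^{1/4}$. ∎

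**Lemma 6.** Assume the hypotheses of Theorem 2 and $D\ge KL^2D_0$. For a projection $\Pi$ onto $S_i$ and $\ell\ne i$, let $q_\ell(\Pi)^2$ be the average of $\|\Pi a\|^2$ over the Gaussian vectors $a$ of cluster $\ell$. Put $\bar\tau=\min_\Pi\max_{\ell\ne i}q_\ell(\Pi)$. Then $|\tau_i-\bar\tau|\le C\delta$. Moreover, there is a projection $\Pi$, independent of cluster $i$, such that
$$\|\Pi z\|\le\tau_i+C\delta,\qquad\|\Pi z\|_{\rm op}^2\le CL\mu/\delta\qquad\text{for all foreign }z.$$

*Proof.* By (6), $\bar\tau\le\tau_i+\delta$. Let $\Sigma_\ell$ be the average of $B_aB_a^\top$ over cluster $\ell$. Then $q_\ell(\Pi)^2=\operatorname{tr}(\Pi\Sigma_\ell\Pi^\top)/D$, and $\Sigma_\ell\preceq(C/d_\ell)P_\ell$ by (F2).

Consider $\sum_{\ell\ne i}\pi_\ell q_\ell(\Pi)^2$, where $\pi$ ranges over probability vectors with all $\pi_\ell\ge\delta/L$. It is linear in $\pi$. It is convex and coercive in the tuple $(\Pi a)_a$, which ranges over an affine space. So it has a saddle point $(\Pi,\pi)$, which we choose as a function of the $\Sigma_\ell$.

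The saddle value is at most $\bar\tau^2$, and any one cluster may be given weight at least $1-\delta$. Hence $(1-\delta)q_\ell(\Pi)^2\le\bar\tau^2$ for every $\ell\ne i$.

Put $\Sigma=\sum_\ell\pi_\ell\Sigma_\ell$. Since $\Pi$ minimizes $\operatorname{tr}(\Pi\Sigma\Pi^\top)$, Section 2.2.1 gives
$$\Pi\Sigma_\ell\Pi^\top\preceq(L/\delta)\,\Sigma_{S_i}\preceq(L/\delta)\,P_i\Sigma P_i.$$
Let $T_k$ be the matrix whose columns are the slices $\hat\Pi_k\hat a_k$ of cluster $\ell$. The last display implies
$$\|T_k\|_F^2\le\frac{CN_\ell L}\delta,\qquad\|T_k\|^2\le\frac{CN_\ell L}{\delta\min_jd_j}.$$

Multiply the Gaussian data matrices of cluster $\ell$ on the right by independent Haar isometries, one at each frequency. This preserves their law and leaves $\Sigma_\ell$, and hence $\Pi$, unchanged. So the slices of any one $\Pi a$ may be realized as $T_k\theta_k$, with $\theta_k$ independent and uniform. The two forms of (F3), with $m=N_\ell$, give
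$$\|\Pi a\|\le q_\ell(\Pi)+C\sqrt{L\Lambda/(\delta D)},\qquad\|\Pi a\|_{\rm op}^2\le CL\mu/\delta.$$
Dividing by $\|a\|$ and using (6) gives the required bound on $\|\Pi z\|_{\rm op}$. It also gives $\tau_i\le\max_z\|\Pi z\|\le\bar\tau+C\delta$. Together with $\bar\tau\le\tau_i+\delta$, this proves the remaining claims. ∎
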